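\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\textup{e}}
\newcommand{\ii}{\textup{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A sharp threshold for the number of real solves in stage-parallel preconditioning of Radau IIA methods of arbitrarily high order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stage-parallel preconditioners for the $q$-stage Radau IIA method, applied to $M\bm u'+K\bm u=\bm g$ with step $\tau$, use solves with real matrices $\gamma M+\tau K$. A standard measure of their quality is the radius of the smallest disk about $1$ that contains the preconditioned eigenvalues for all problems in a given class. We determine how many solves are needed for this radius to tend to zero as $q\to\infty$. We allow every preconditioner that combines $N=\lfloor\alpha q\rfloor$ exact solves linearly, with positive shifts and real coefficients independent of $M$, $K$ and $\tau$. For symmetric positive definite $M$ and $K$ there is a sharp threshold $\alpha_S\approx1.092$, given by an explicit formula. For $\alpha<\alpha_S$ the radius stays bounded away from zero, and in the worst case GMRES needs at least a constant times $q$ iterations to reduce the residual by $\e^{-q}$. For $\alpha>\alpha_S$ we construct stage-parallel preconditioners whose radius is exponentially small in $q$ and for which, in exact arithmetic, a bounded number of iterations achieves the same reduction. If only $K+K^T\succeq0$ is required of $K$, the threshold for the radius is exactly $2$. We also find the optimal radius for two stages and two solves in the symmetric case.
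\end{abstract}

\section{Introduction}

Consider a system of ordinary differential equations
\[
M\bm u'(t)+K\bm u(t)=\bm g(t),\qquad M,K\in\R^{n\times n},
\]
obtained from a finite element discretization in space, with $M$ symmetric positive definite. The Radau IIA method with $q$ stages integrates it with order $2q-1$. If $A_q$ is the Butcher matrix and $\tau$ the time step, each step requires the solution of a linear system with the matrix
\begin{equation}\label{eq:A}
\cA=A_q^{-1}\otimes M+\tau I_q\otimes K .
\end{equation}
We treat two classes of problems:
\begin{itemize}
\item[(S)] the \emph{symmetric} class, where $K$ is symmetric positive definite;
\item[(D)] the \emph{dissipative} class, where $K+K^T$ is positive semidefinite.
\end{itemize}

Since $A_q$ has nonreal eigenvalues for $q\ge2$, decoupling \eqref{eq:A} into $q$ systems requires complex arithmetic. The preconditioner studied in \cite{ADN,Munch} avoids this by replacing $A_q^{-1}$ with the lower triangular factor $L_q$ of its LU factorization. After diagonalization of $L_q$, it is applied through $q$ independent solves with real matrices $\gamma M+\tau K$. Dravins, Serra-Capizzano and Neytcheva \cite{DSN} analyse it in class (S). They locate the preconditioned eigenvalues in a disk with centre $1$ and radius $r_q^*$, with $r_2^*\approx0.144$ and $r_3^*\approx0.206$, and they ask for bounds when $q$ is large. Their radii are tight for that preconditioner. Here we ask how small the radius can be made by \emph{any} preconditioner built from real solves, and how many solves this takes.

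Many particular constructions are known, among them the iteration of Cooper and Butcher \cite{CB} and the triangular splittings of \cite{HS,BIM}. Additional sub-steps, as a way to accelerate such iterations, appear in \cite{CV}. The spectra of block preconditioners and the resulting GMRES estimates are studied in \cite{GO,OR}. The closest optimality results that we know concern one conjugate pair $d,\bar d$ of eigenvalues of $A_q^{-1}$. Basting and B\"ansch \cite{BB} precondition the associated quadratic operator by two solves with shift $|d|$. Southworth, Krzysik, Pazner and De Sterck \cite{SKPD} prove that, among products of two shifted solves, this choice minimizes the worst-case condition number for dissipative problems.

We optimize over all preconditioners for the full system \eqref{eq:A} that use $N$ exact solves with positive shifts, where the shifts and coefficients do not depend on $M,K,\tau$. Let $\rho(q,N)$ be the infimum of the worst-case radius. Put $\alpha_*=2$ in class (D), and in class (S) put
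\begin{equation}\label{eq:alpha}
\alpha_*=\alpha_S:=\max_{0\le y\le1}\ \frac4\pi\sqrt{y(1-y^2)}\int_0^1\frac{\sqrt{1-x^2}}{\sqrt x\,(1+xy)^2}\,dx\approx1.092 .
\end{equation}
Our main result, Theorem~\ref{th:main}, is that
\[
\liminf_{q\to\infty}\rho(q,\lfloor\alpha q\rfloor)\ge\frac{\alpha_*-\alpha}{\alpha_*+\alpha}\quad(\alpha<\alpha_*),
\qquad
\lim_{q\to\infty}\rho(q,\lfloor\alpha q\rfloor)=0\quad(\alpha>\alpha_*).
\]
In class (S) the convergence to zero is exponential. Thus, in the setting of \cite{DSN}, no choice of $q$ real solves brings the radius asymptotically below $(\alpha_S-1)/(\alpha_S+1)\approx0.044$. With ten percent more solves, still mutually independent, it can be made exponentially small. In this class the same threshold governs worst-case GMRES in exact arithmetic (Theorem~\ref{th:iter}), and $\rho(2,2)\approx0.024$, about one sixth of $r_2^*$ (Theorem~\ref{th:small}).

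Section~\ref{sec:prec} defines the class of preconditioners, and Section~\ref{sec:tools} develops the analytic tools. Section~\ref{sec:loc} contains the bounds for a fixed number of stages. The thresholds are derived in Section~\ref{sec:asy}. Section~\ref{sec:concl} lists what remains open.

\section{Stage systems and real preconditioners}\label{sec:prec}

Let $q\ge2$ and $D=A_q^{-1}$. Denote the eigenvalues of $D$ by $d_1,\dots,d_q$, and put $\theta_q=\max_j|\arg d_j|$. We write $D+\mu$ for $D+\mu I_q$.

\begin{definition}\label{def:prec}
A \emph{real preconditioner with $N$ solves} is an approximate inverse of $\cA$ of the form
\[
\cH=(E\otimes I_n)(B\otimes M+\tau I_N\otimes K)^{-1}(F\otimes I_n).
\]
Here $E\in\R^{q\times N}$, $B\in\R^{N\times N}$ and $F\in\R^{N\times q}$ are independent of $M,K,\tau$, and the eigenvalues $\gamma_1,\dots,\gamma_N$ of $B$ are real and positive. We call $\cH$ \emph{stage-parallel} if $B$ is diagonal.
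\end{definition}

A real similarity transformation of $B$ can be absorbed into $E$ and $F$. Hence $B$ may be taken triangular, and $\cH$ costs one solve with each matrix $\gamma_kM+\tau K$. The preconditioner of \cite{DSN} has $N=q$, $B=L_q$ and $E=F=I_q$.

The matrices $\cH\cA$ and $\cA\cH$ have the same eigenvalues. The latter is obtained by substituting $Z=\tau KM^{-1}$ for $\mu$ in the $q\times q$ symbol
\begin{equation}\label{eq:X}
X(\mu)=(D+\mu)E(B+\mu)^{-1}F=EF+(DE-EB)(B+\mu)^{-1}F .
\end{equation}
Triangularizing $Z$ shows that the preconditioned eigenvalues are those of $X(\mu)$, where $\mu$ runs through the eigenvalues of $Z$. To handle both classes together, set
\[
\Omega=[0,\infty),\quad\beta=\tfrac12\quad\text{in (S)},\qquad
\Omega=\{\Re\mu\ge0\},\quad\beta=1\quad\text{in (D)}.
\]
Then $\Omega$ is the closure of the set of possible eigenvalues of $Z$. The principal power $z^\beta$ maps $\Delta=\C\setminus(-\Omega)$ conformally onto the open right half-plane.

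\begin{definition}
Let $\Sigma$ be the union of the spectra of $X(\mu)$ over $\mu\in\Omega\cup\{\infty\}$. The \emph{radius} of $\cH$ is $r(\cH)=\max_{\lambda\in\Sigma}|\lambda-1|$. We denote by $\rho(q,N)$ the infimum of $r(\cH)$ over all real preconditioners with $N$ solves.
\end{definition}

The compact set $\Sigma$ is the closure of the set of all preconditioned eigenvalues that occur in the class. The radius depends continuously on $B$, and an arbitrarily small change of the diagonal makes a triangular $B$ diagonalizable. Therefore $\rho(q,N)$ is also the infimum over stage-parallel preconditioners.

\section{Analytic tools}\label{sec:tools}

\subsection{The eigenvalues of the Radau matrix}

The stability function of Radau IIA is the $(q-1,q)$ Pad\'e approximant of the exponential, and the method is A-stable \cite[Chapter IV]{HW}. Consequently $\Re d_j>0$ and
\[
Q(z):=\det(D+z)=\sum_{k=0}^q\binom qk\frac{(2q-1-k)!}{(q-1)!}\,z^k .
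\]
Comparing coefficients gives
\begin{equation}\label{eq:ode}
zQ''+(1-2q-z)Q'+qQ=0 .
\end{equation}
The zeros of such polynomials and their limit distribution were studied by Saff and Varga \cite{SV}. We derive what we need directly from \eqref{eq:ode}.

\begin{lemma}\label{le:zeros}
The eigenvalues $d_j$ are simple and satisfy $q\le|d_j|\le4q$.
\end{lemma}
\begin{proof}
They are simple because \eqref{eq:ode} is regular for $z\ne0$. Evaluation at $z=-d_j$ gives the Stieltjes relations
\[
\sum_{k\ne j}\frac2{d_j-d_k}=\frac{2q-1}{d_j}-1,
\qquad\text{equivalently}\qquad
\sum_{k\ne j}\frac{d_j+d_k}{d_j-d_k}=q-d_j .
\]
If $|d_j|$ is minimal, every term of the second sum has nonpositive real part, so $\Re d_j\ge q$. If $\Re(\e^{-\ii\pi/4}d_j)$ is maximal, the first sum multiplied by $\e^{\ii\pi/4}$ has nonnegative real part, so $|d_j|\le\sqrt2(2q-1)$. By conjugate symmetry, $|d_k|\le\Re d_k+|\Im d_k|\le\sqrt2|d_j|\le4q$ for all $k$.
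\end{proof}

\subsection{Two indices and an interpolation lemma}

For $t>0$ define
\[
\kappa_t(z)=\frac2{(z/t)^\beta+(z/t)^{-\beta}},\qquad W(t)=\sum_{j=1}^q\kappa_t(d_j).
\]
The function $\kappa_t$ is holomorphic with positive real part in $\Delta$, and $0<\kappa_t(\gamma)\le1$ for $\gamma>0$. By conjugate symmetry $W(t)$ is real and positive. Our bounds are expressed through
\begin{equation}\label{eq:indices}
N_-=\sup_{t>0}W(t),\qquad N_+(\gamma)=\sup_{t>0}\frac{W(t)}{\kappa_t(\gamma)},
\qquad\text{so that}\quad W(\gamma)\le N_-\le N_+(\gamma).
\end{equation}
We shall see that fewer than $N_-$ solves cannot give an arbitrarily small radius, and that somewhat more than $N_+(\gamma)$ solves give a very small one. For Radau IIA and a suitable $\gamma$, the two indices turn out to agree to leading order.

The construction rests on the following lemma. Its ingredients, the Hermite integral formula and interpolation with prescribed poles, are classical \cite{Walsh}. Fix $\gamma>0$ and map $\Delta$ onto the unit disk by
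\[
\xi(z)=\frac{\gamma^\beta-z^\beta}{\gamma^\beta+z^\beta}.
\]

\begin{lemma}\label{le:interp}
Let $0<\varepsilon\le\frac12$, $0<\delta\le1-\max_j|\xi(d_j)|$ and $s=1-\varepsilon\delta$. Let $\gamma_1,\dots,\gamma_N$ be distinct positive numbers, different from the $d_j$, with $|\xi(\gamma_k)|\le\varepsilon$. Suppose that
\[
\eta:=\exp\Big(-\varepsilon\delta\Big[\frac{1-\varepsilon}{1+\varepsilon}N-\frac{N_+(\gamma)}{(1-\varepsilon)^2}\Big]\Big)\le\frac{(\varepsilon\delta)^{3/2}}3 .
\]
Then there is a linear map that assigns to each function $\phi$ holomorphic in $\Delta$ a function $\psi$ in the span of $1,(\gamma_1-z)^{-1},\dots,(\gamma_N-z)^{-1}$ such that
\[
\psi(d_j)=\phi(d_j)\quad(1\le j\le q),\qquad
\sup_{\mu\in\Omega}|\psi(-\mu)|\le\frac{8\sqrt N\,\eta}{\varepsilon\delta}\max_{|\xi(z)|=s}|\phi(z)| .
\]
If $\phi$ is real on $(0,\infty)$, then $\psi$ has real coefficients.
\end{lemma}
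\begin{proof}
We work in the variable $\xi$. Put $a_j=\xi(d_j)$ and $x_k=\xi(\gamma_k)\in\R$, and form the Blaschke products
\[
a(\xi)=\prod_{j=1}^q\frac{\xi-a_j}{1-\bar a_j\xi},\qquad b(\xi)=\prod_{k=1}^N\frac{\xi-x_k}{1-x_k\xi}.
\]

\emph{Step 1: $|b/a|\le\eta$ on $|\xi|=s$.} For $\omega=(\gamma^\beta\mp\ii t^\beta)/(\gamma^\beta\pm\ii t^\beta)$, a direct computation and conjugate symmetry give
\[
\sum_j\frac{1-|a_j|^2}{|\omega-a_j|^2}
=\frac{\gamma^{2\beta}+t^{2\beta}}{\gamma^\beta}\sum_j\Re\frac1{d_j^\beta\mp\ii t^\beta}
=\frac{W(t)}{\kappa_t(\gamma)} .
\]
So the left side is at most $N_+(\gamma)$ on the whole unit circle. Since $|s\omega-a_j|\ge(1-\varepsilon)|\omega-a_j|$,
\[
\log\frac1{|a(s\omega)|}=\frac12\sum_j\log\Big(1+\frac{(1-s^2)(1-|a_j|^2)}{|s\omega-a_j|^2}\Big)
\le\frac{(1-s)N_+(\gamma)}{(1-\varepsilon)^2}.
\]
Each factor of $b(s\omega)$ has modulus at most $\frac{s+\varepsilon}{1+\varepsilon s}\le1-(1-s)\frac{1-\varepsilon}{1+\varepsilon}$. The claim follows.

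\emph{Step 2: an interpolation operator of small norm.} For $g$ holomorphic in the unit disk, let $Tg$ be $a$ times the sum of the principal parts of $bg/a$ at the points $a_j$. Then $Tg$ is rational, has no poles in the closed disk, and agrees with $bg$ at every $a_j$. For $|\xi|=1$,
\[
Tg(\xi)=\frac{a(\xi)}{2\pi\ii}\oint_{|\zeta|=s}\frac{b(\zeta)g(\zeta)}{a(\zeta)}\frac{d\zeta}{\xi-\zeta},
\qquad\text{hence}\qquad
\|Tg\|_\infty\le\frac\eta{\varepsilon\delta}\max_{|\zeta|=s}|g(\zeta)| .
\]
In the Hardy space $H^2$ we have $|g(\zeta)|\le(1-s)^{-1/2}\|g\|_2$ for $|\zeta|=s$. Thus $T$ has norm at most $1/3$ on $H^2$.

\emph{Step 3: placing the poles.} Let
\[
\cK=H^2\ominus\xi bH^2=\Big\{p(\xi)\Big/\prod_k(1-x_k\xi):\ \deg p\le N\Big\}.
\]
The map $u(\xi)\mapsto b(\xi)u(1/\xi)$ is an isometry of $\cK$ onto itself. Hence every $f\in H^2$ can be written uniquely as
\[
f(\xi)=b(\xi)\big(u(1/\xi)+v(\xi)\big),\qquad u\in\cK,\quad v\in\xi H^2,
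\]
and $\|u\|_2^2+\|v\|_2^2=\|f\|_2^2$. Put $\iota=1$ in (S) and $\iota=0$ in (D), and define $Rf=\iota u-v$. Then $\|TR\|\le\sqrt2/3<1/2$. The equation $f+TRf=T\phi$ therefore has a unique solution, with $\|f\|_2\le2\|T\phi\|_\infty$. For this $f$ set
\[
\psi=u(1/\xi)+\iota u(\xi).
\]
We have $b\psi=f+bRf$. At $a_j$ this equals $f+TRf=T\phi=b\phi$. Since $b(a_j)\ne0$, the interpolation conditions hold.

The only possible poles of $u(1/\xi)$ are simple poles at the $x_k$. In (D), $\xi$ is a M\"obius function of $z$. In (S), $\psi$ is invariant under $\xi\mapsto1/\xi$, so it is a rational function of $z=\gamma(1-\xi)^2/(1+\xi)^2$. In both cases $\psi$ has the required form.

The set $-\Omega$ corresponds to $|\xi|\ge1$ in (D) and to $|\xi|=1$ in (S), so $|\psi|\le2\|u\|_\infty$ there. On the unit circle, the diagonal of the reproducing kernel of $\cK$ is $1+|b'|\le1+3N\le4N$. Thus $\|u\|_\infty\le2\sqrt N\|f\|_2$, which gives the bound. Finally, $T$ and $R$ commute with $g(\xi)\mapsto\overline{g(\bar\xi)}$, which proves the last assertion.
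\end{proof}

\section{Spectral analysis: limits of localization}\label{sec:loc}

\subsection{A lower bound for any number of stages}

The idea is to connect the shifts $\gamma_k$ with the eigenvalues $d_j$ by a holomorphic family of matrices whose spectra stay in $\Delta$. We test this family with scalar functions, as is done for the spectral Nevanlinna--Pick problem in \cite{AY,Costara}, and then argue as in the Bernstein--Walsh lemma \cite{Walsh}.

Let $U$ be the component of $(\C\cup\{\infty\})\setminus\Sigma$ that contains $\infty$. Since $EF=X(\infty)$, the matrix
\[
Y(\lambda)=B-F(\lambda-EF)^{-1}(DE-EB)
\]
is holomorphic in $U$, and $Y(\infty)=B$. By \eqref{eq:X}, the two Schur complements of
$\left[\begin{smallmatrix}B+\mu&F\\DE-EB&\lambda-EF\end{smallmatrix}\right]$ give
\[
\det(B+\mu)\det(\lambda-X(\mu))=\det(\lambda-EF)\det(Y(\lambda)+\mu).
\]
The left side is nonzero for finite $\lambda\in U$ and $\mu\in\Omega$. Hence the spectrum of $Y(\lambda)$ lies in $\Delta$ for all $\lambda\in U$.

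Suppose that $0\in U$. Then $EF$ is invertible, so $E$ is surjective, and $EY(0)=DE$. Thus $d_1,\dots,d_q$ are among the eigenvalues of the real matrix $Y(0)$. For $t>0$ consider the holomorphic function
\[
w(\lambda)=\operatorname{tr}\kappa_t(Y(\lambda)),\qquad\lambda\in U .
\]
Every eigenvalue contributes a term with positive real part. Therefore $\Re w>0$, $0<w(\infty)\le N$, and $w(0)$ is real with $w(0)\ge W(t)$. It follows that
\[
\varphi=\frac{w-w(\infty)}{w+w(\infty)}\qquad\text{satisfies}\qquad
|\varphi|<1,\quad\varphi(\infty)=0,\quad\varphi(0)\ge\frac{W(t)-N}{W(t)+N}.
\]
Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. Then $p\varphi^k$ is holomorphic in $U$, including at $\infty$. Since $\partial U\subset\Sigma$, the maximum principle gives $|\varphi(0)|^k\le\max_\Sigma|p|$. If instead $0\notin U$, then $0$ lies in $\Sigma$ or in a bounded component of its complement, and $\max_\Sigma|p|\ge1$.

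The same family gives a weaker bound that holds for every $N$. Suppose $r(\cH)<r<1$. Choose an eigenvalue $d$ of $D$ with $\arg d=\theta_q$, and let $\chi(z)=(z^\beta-d^\beta)/(z^\beta+\bar d^{\,\beta})$. The function $\zeta\mapsto\det\chi(Y(1-r/\zeta))$ is holomorphic and bounded by $1$ in the unit disk, and it vanishes at $\zeta=r$. By the Schwarz--Pick lemma its modulus at $0$, namely $\prod_k|\chi(\gamma_k)|$, is at most $r$. On the positive axis $|\chi|$ is smallest at $|d|$, where it equals $\tan(\beta\theta_q/2)$. We have proved the following.

\begin{theorem}\label{th:lower}
In either class, let $\cH$ be a real preconditioner with $N$ solves. Then $r(\cH)\ge\tan^N(\beta\theta_q/2)$. If $N<N_-$, put
\[
\varrho=\frac{N_--N}{N_-+N}.
\]
Then $\max_\Sigma|p|\ge\varrho^k$ for every $k\ge1$ and every polynomial $p$ of degree at most $k$ with $p(0)=1$. In particular, $r(\cH)\ge\varrho$.
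\end{theorem}

\subsection{One solve per stage: the two and three stage cases}

Consider class (S) with $N=q$. After a real similarity transformation, $D$ is block diagonal. A real eigenvalue is handled exactly by one solve. For a pair $\gamma\e^{\pm\ii\theta}$ we use the shift $\gamma$ twice, as in \cite{BB,SKPD}. For real $\ell$ define $D_\ell$ by
\[
V_\ell(\mu)=\begin{bmatrix}\gamma-\mu&-2\ell\gamma\\2\ell\mu&\gamma-\mu\end{bmatrix}=(D_\ell+\mu)S_\ell,
\qquad S_\ell=\begin{bmatrix}-1&0\\2\ell&-1\end{bmatrix}.
\]
Then $\det(D_\ell+\mu)=\mu^2+2(2\ell^2-1)\gamma\mu+\gamma^2$. For $\ell=\cos(\theta/2)$ we may therefore take $D_\ell$ as the block of $D$, while $D_1$ has the double eigenvalue $\gamma$. Put $r=\tan^2(\theta/4)$, so that $(1+r)\ell=1-r$. With $B=D_1$, $E=(1+r)S_\ell S_1^{-1}$ and $F=I_2$ we obtain
\[
X(\mu)=(1+r)V_\ell V_1^{-1}=I_2+rV_{-1}V_1^{-1}.
\]
For $\mu\ge0$ the eigenvalues of $V_{-1}V_1^{-1}$ are
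$(\gamma-\mu\mp2\ii\sqrt{\gamma\mu})/(\gamma-\mu\pm2\ii\sqrt{\gamma\mu})$. They have modulus one, so the block has radius $r$.

For $q=2$ the eigenvalues of $D$ are $2\pm\ii\sqrt2$, and $W(\sqrt6)=2/\cos(\theta_2/2)$. Theorem~\ref{th:lower} then gives the matching lower bound $\tan^2(\theta_2/4)$. We summarize.

\begin{theorem}\label{th:small}
In class (S), $\rho(q,q)\le\tan^2(\theta_q/4)<3-2\sqrt2$ for every $q\ge2$, and
\[
\rho(2,2)=\tan^2\Big(\frac14\arccos\sqrt{\frac23}\Big)\approx0.024 .
\]
\end{theorem}

For $q=3$ the eigenvalues are approximately $3.6378$ and $2.6811\pm3.0504\,\ii$. At the modulus of the complex pair, $W\approx3.194$. Theorems~\ref{th:lower} and~\ref{th:small} give $0.031<\rho(3,3)<0.047$, against $r_3^*\approx0.206$.

\subsection{Consequences for GMRES}

In class (S), consider right-preconditioned GMRES in the inner product given by $I_q\otimes M^{-1}$. The matrix $Z$ is self-adjoint with respect to $M^{-1}$. Hence $\cA\cH$ is isometrically equivalent to the direct sum of the matrices $X(\mu)$ over the eigenvalues $\mu$ of $Z$. Let $g_k$ be the largest relative residual after $k$ steps, over all real initial residuals.

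We call a sequence of problems \emph{filling} if every open subinterval of $(0,\infty)$ contains an eigenvalue of $Z$ for all sufficiently late members. The next proof adapts the standard argument for normal matrices, cf.\ \cite{GG}.

\begin{theorem}\label{th:gmres}
In class (S), fix $q$ and a real preconditioner with $N<N_-$ solves. Along every filling sequence, $\liminf g_k\ge\varrho^k$ for each $k\ge1$.
\end{theorem}
\begin{proof}
If $\Sigma$ is finite, Theorem~\ref{th:lower} forces $0\in\Sigma$. By continuity $X(\mu)$ is then singular for all $\mu\geq 0$, and $g_k=1$.

Let $\Sigma$ be infinite, and let $p_*$ minimize $\max_\Sigma|p|$ subject to $\deg p\le k$ and $p(0)=1$. By the characterization of best uniform approximations \cite{RS}, there are finitely many points $\lambda_i\in\Sigma$ at which $|p_*|$ is maximal, and positive weights $w_i$ with sum $1$, such that $\sum_iw_i\overline{p_*(\lambda_i)}\lambda_i^l=0$ for $1\le l\le k$. Hence $\sum_iw_i|p(\lambda_i)|^2\ge\max_\Sigma|p_*|^2\ge\varrho^{2k}$ for every admissible $p$. Multiply the weights by $1-\varepsilon$ and spread the mass $\varepsilon$ over $k+1$ further points of $\Sigma$. The quadratic form $\sum_iw_i|p(\lambda_i)|^2$ is now positive definite on polynomials of degree at most $k$, and it is at least $(1-\varepsilon)\varrho^{2k}$ when $p(0)=1$.

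Choose $\mu_i\in[0,\infty]$ and unit vectors $\bm x_i$ with $X(\mu_i)\bm x_i=\lambda_i\bm x_i$. By the filling property, $Z$ has real eigenvectors $\bm y_i,\bm y_i'$, all mutually orthonormal, whose eigenvalues tend to $\mu_i$. For the real unit vector
\[
\bm r_0=\sum_i\sqrt{w_i}\,\big(\Re\bm x_i\otimes\bm y_i+\Im\bm x_i\otimes\bm y_i'\big)
\]
and each real polynomial $p$, we have $\|p(\cA\cH)\bm r_0\|^2\to\sum_iw_i|p(\lambda_i)|^2$. The limit form is positive definite, so the minima over admissible real $p$ converge as well. Now let $\varepsilon\to0$.
\end{proof}

\begin{remark}[the model problem]\label{rem:model}
For bilinear elements on the unit square with mesh size $h$ and Dirichlet conditions, the eigenvalues of $Z$ for the Laplacian include
\[
\frac{12\tau}{h^2}\,\frac{1-\cos j\pi h}{2+\cos j\pi h},\qquad1\le j<1/h .
\]
Let $\tau\to0$ and $\tau/h^2\to\infty$. For $j=\lceil(\mu/(2\pi^2\tau))^{1/2}\rceil$ this eigenvalue tends to $\mu$, so the sequence is filling. This covers the balanced choice $\tau^{2q-1}\sim h^2$, for which \cite{DSN} proves clustering at $1$ in the sense of distribution. Such clustering disregards $o(n)$ outliers, and Theorem~\ref{th:gmres} quantifies their effect.
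\end{remark}

\section{Spectral analysis: asymptotics in the number of stages}\label{sec:asy}

\subsection{The symmetric class}

Denote the integral in \eqref{eq:alpha} by $J(y)$. Let $y_0\in(0,1)$ be a maximizer in \eqref{eq:alpha}, and put $\mu_0=(1-y_0^2)/(2y_0)$.

\begin{lemma}\label{le:S}
In class (S), both $N_-/q$ and $N_+(2q\mu_0)/q$ tend to $\alpha_S$.
\end{lemma}
\begin{proof}
\emph{Step 1: the limit of $W$.} Put $\hat d_j=d_j/(2q)$, so that $\Re\hat d_j>0$ and $\frac12\le|\hat d_j|\le2$. For $\sigma>0$ let
\[
G_q(\sigma)=\frac1q\sum_j\frac\sigma{\sigma+\hat d_j}=\frac{2\sigma Q'(2q\sigma)}{Q(2q\sigma)} .
\]
Equation \eqref{eq:ode} becomes
\[
(G_q-G_-)(G_q-G_+)=-\frac{\sigma G_q'}q,\qquad G_\pm(\sigma)=1+\sigma\pm\sqrt{1+\sigma^2}.
\]
From $|\sigma+\hat d_j|^2\ge\sigma^2+|\hat d_j|^2$ we get $|G_q|\le1$ and $|\sigma G_q'|\le\frac12$. As $G_+\ge2$, it follows that $|G_q-G_-|\le1/(2q)$.

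The formula $\sqrt d=\frac1\pi\int_0^\infty\frac d{\sigma+d}\frac{d\sigma}{\sqrt\sigma}$ gives, for $\mu>0$,
\[
\Phi_q(\mu):=\frac1q\sum_j\frac{\hat d_j^{1/2}}{\mu+\hat d_j}
=\frac1\pi\int_0^\infty\frac{G_q(\sigma)-G_q(\mu)}{\sigma-\mu}\frac{d\sigma}{\sqrt\sigma}.
\]
The divided difference is the mean of $\hat d_j/((\sigma+\hat d_j)(\mu+\hat d_j))$, which is $O(1/(1+\sigma))$ uniformly in $q$. By dominated convergence, $\Phi_q(\mu)$ tends to the same integral with $G_-$ in place of $G_q$. Call it $\Phi(\mu)$. The functions $(1+\mu)\Phi_q(\mu)$ are equicontinuous on the compact interval $[0,\infty]$, so they converge uniformly.

Substitute $\sigma=(1-x^2)/(2x)$ and $\mu=(1-y^2)/(2y)$ with $x,y\in(0,1)$. Then $G_-(\sigma)=1-x$, and the divided difference of $G_-$ is $2xy/(1+xy)$. One integration by parts gives $\Phi(\mu)=\frac{2\sqrt2}\pi yJ(y)$. Hence, uniformly in $\mu$,
\begin{align*}
\frac{W(2q\mu)}q&=2\sqrt\mu\,\Phi_q(\mu)\longrightarrow\frac4\pi\sqrt{y(1-y^2)}\,J(y),\\
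\frac{W(2q\mu)}{q\,\kappa_{2q\mu}(2q\mu_0)}&=\frac{\mu+\mu_0}{\sqrt{\mu_0}}\Phi_q(\mu)\longrightarrow
\Psi(y):=\frac{\sqrt2}{\pi\sqrt{\mu_0}}(y+y_0)(y_0^{-1}-y)J(y).
\end{align*}
The first limit has its maximum $\alpha_S$ at $\mu_0$, and $\kappa_{2q\mu}(2q\mu_0)=\kappa_\mu(\mu_0)$ has its maximum $1$ there. Thus $\Psi(y_0)=\alpha_S$ and $\Psi'(y_0)=0$. It remains to show that $y_0$ is the global maximizer of $\Psi$.

\emph{Step 2: $\log\Psi$ is concave.} Let $\langle\cdot\rangle_y$ be the mean with respect to the probability density on $(0,1)$ proportional to the integrand of $J(y)$. A beta integral gives $\langle x^2\rangle_0=1/7$. Since $(1+xy)^{-2}$ decreases in $x$, Chebyshev's integral inequality gives $\langle x^2\rangle_y\le1/7$. Therefore
\[
-\frac{J'}J=\Big\langle\frac{2x}{1+xy}\Big\rangle_y\le\frac2{\sqrt7},\qquad
(\log J)''\le\frac{J''}J=\Big\langle\frac{6x^2}{(1+xy)^2}\Big\rangle_y\le\frac67 .
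\]
At $y=y_0$ we have $\frac1{2y}-\frac y{1-y^2}=-J'/J$. The left side is decreasing and equals $65/84>2/\sqrt7$ at $y=2/5$. Hence $y_0>2/5$, and
\[
(\log\Psi)''\le\frac67-\frac1{(y+y_0)^2}-\frac1{(y_0^{-1}-y)^2}
\le\frac67-\frac8{(y_0+y_0^{-1})^2}<\frac67-\frac{800}{841}<0 .\qedhere
\]
\end{proof}

\begin{remark}[the value of $\alpha_S$]
In terms of the beta function,
\[
J(y)=\frac12\sum_{k\ge0}(k+1)\,\mathrm B\Big(\frac k2+\frac14,\frac32\Big)(-y)^k,\qquad 0\le y<1 .
\]
At $y=\frac12$ the terms alternate and decrease in modulus. The first twelve give $J(\frac12)>1.4005$, so $\alpha_S>1.0919$. Numerically, $y_0\approx0.49$, $\alpha_S\approx1.092$ and $2\mu_0\approx1.54$.
\end{remark}

\subsection{The dissipative class}

In this class the points $d_j/q$ need not stay away from the boundary of $\Delta$. We therefore use exact coefficient formulas instead of a compactness argument. The formula for $Q(z)Q(-z)$ below is a case of the classical product formula for confluent hypergeometric functions.

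\begin{lemma}\label{le:D}
In class (D), both $N_-/q$ and $N_+(2q)/q$ tend to $2$. Moreover, $\cos\theta_q\ge\frac13q^{-3/4}$ for all large $q$.
\end{lemma}
\begin{proof}
\emph{Step 1: coefficients.} Put $\widetilde Q(z)=Q(-z)$ and $\nu=1-2q$. Consider the even polynomials
\[
\Pi=Q\widetilde Q,\qquad\Xi=Q'\widetilde Q-Q\widetilde Q',\qquad\Upsilon=Q'\widetilde Q' .
\]
From \eqref{eq:ode} we obtain
\[
z\Xi'+\nu\Xi=z\Pi'-2q\Pi,\qquad z\Upsilon'+2\nu\Upsilon=q\Xi,\qquad z\Pi''+\nu\Pi'=z(\Xi+2\Upsilon).
\]
Let $\Pi_j$ and $\Xi_j$ be the coefficients of $(-z^2)^{q-j}$. Since $Q=z^q+q^2z^{q-1}+\cdots$, we have $\Pi_0=1$ and $\Xi_1=2q^2$. Comparing coefficients and eliminating $\Upsilon$ gives
\begin{equation}\label{eq:coef}
\Xi_j=\frac{2j}{2j-1}\Pi_j\quad(0\le j\le q),\qquad\Xi_{j+1}=4(q^2-j^2)\Pi_j\quad(1\le j<q).
\end{equation}
For $t>0$ it follows that $\Pi_jt^{-2j}=v_j\omega_j$, where
\[
\omega_j=\prod_{i=0}^{j-1}\frac{4(q^2-i^2)}{t^2},\qquad v_0=1,\qquad
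v_j=\frac1{2\cdot4^j}\binom{2j}j\in\Big[\frac1{4j},1\Big]\quad(j\ge1).
\]
Let $\mathbb P_t$ be the probability distribution on $j\in\{0,\dots,q\}$ proportional to $v_j\omega_j$, with expectation $\mathbb E_t$.

\emph{Step 2: the indices.} We have $W(t)=2t\Re(Q'/Q)(\ii t)=t\,\Xi(\ii t)/\Pi(\ii t)$. By \eqref{eq:coef} and the value of $\Xi_1$,
\[
\frac{W(t)}t=1+\mathbb E_t\frac1{2j-1},\qquad tW(t)\le4q^2 .
\]
At $t=2q$, each fixed $\omega_j$ tends to $1$, and $\sum_jv_j=\infty$. Hence $\mathbb P_{2q}(j\le m)\to0$ for every fixed $m$. Decreasing $t$ multiplies the weights by an increasing function of $j$, which can only decrease this probability. So $W(t)/t\to1$ uniformly for $0<t\le2q$. In particular $W(2q)=2q+o(q)$. Furthermore,
\[
\frac{W(t)}{\kappa_t(2q)}=\frac{t^2+4q^2}{4qt}W(t)\le
\begin{cases}2qW(t)/t=2q+o(q),&t\le2q,\\ tW(t)/(2q)\le2q,&t\ge2q.\end{cases}
\]
The first assertion now follows from \eqref{eq:indices}.

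\emph{Step 3: the angle.} The ratios $s_i=\omega_{i+1}/\omega_i$ satisfy
\[
\frac{s_{i+l}}{s_i}=\frac{q^2-(i+l)^2}{q^2-i^2}\le\e^{-l^2/q^2},\qquad 0\le i\le i+l<q .
\]
Let $m$ maximize $\omega_j$. Multiplying ratios outward from $m$ gives
$\omega_j/\omega_m\le\exp(-(|j-m|-1)^3/(3q^2))$ for $j\ne m$. Since $v_j/v_m\le4q$,
\[
\mathbb P_t\big(|j-m|>q^{3/4}\big)\le4q^2\exp\Big(-\frac{(q^{3/4}-1)^3}{3q^2}\Big)\le\frac14
\]
for all large $q$, uniformly in $t$. Let $d=t\e^{\ii(\pi/2-\vartheta)}$ be an eigenvalue of $D$ with $\vartheta=\pi/2-\theta_q$. The equation $\Pi(d)=0$ says that $\mathbb E_t\,\e^{2\ii(j-m)\vartheta}=0$. If $2\vartheta q^{3/4}\le\pi/3$, the real part of this expectation would be at least $\frac34\cdot\frac12-\frac14>0$. Hence $\vartheta>\frac\pi6q^{-3/4}$, and $\cos\theta_q=\sin\vartheta\ge2\vartheta/\pi\ge\frac13q^{-3/4}$.
\end{proof}

\subsection{The thresholds}

\begin{theorem}\label{th:main}
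Let $\alpha_*=\alpha_S$ in class (S) and $\alpha_*=2$ in class (D). Fix $\alpha>0$ and let $N=\lfloor\alpha q\rfloor$.
\begin{itemize}
\item[(a)] If $\alpha<\alpha_*$, then $\displaystyle\liminf_{q\to\infty}\rho(q,N)\ge\frac{\alpha_*-\alpha}{\alpha_*+\alpha}$.
\item[(b)] If $\alpha>\alpha_*$, there is $c>0$ such that, for all large $q$, some stage-parallel real preconditioner $\cH$ with $N$ solves satisfies
\[
r(\cH)\le\e^{-cq}\quad\text{in class (S)},\qquad r(\cH)\le\e^{-cq^{1/4}}\quad\text{in class (D)}.
\]
\item[(c)] For all large $q$, $\rho(q,N)\ge4^{-N}$. Thus the decay in class (S) cannot be faster than exponential.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{th:lower} and Lemmas~\ref{le:S} and~\ref{le:D}.

For (b), we first choose the parameters of Lemma~\ref{le:interp}. In class (S) take $\gamma=2q\mu_0$. By Lemma~\ref{le:zeros} the points $d_j/\gamma$ stay in a fixed compact subset of $\Delta$, so $\delta$ can be taken independent of $q$. In class (D) take $\gamma=2q$. Then
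\[
1-|\xi(d_j)|\ge\frac{2\gamma\Re d_j}{|\gamma+d_j|^2}\ge\frac{\cos\theta_q}9,
\]
so for large $q$ we may take $\delta=q^{-3/4}/27$. In either class, fix $\varepsilon\in(0,\frac12]$ such that $\frac{1-\varepsilon}{1+\varepsilon}\alpha>\alpha_*/(1-\varepsilon)^2$, and choose any shifts $\gamma_k$ allowed by Lemma~\ref{le:interp}. Since $N_+(\gamma)=\alpha_*q+o(q)$, there is $c_1>0$ with $\eta\le\e^{-2c_1\delta q}$ for large $q$. For large $q$ the lemma therefore applies and gives
\begin{equation}\label{eq:psi}
\sup_{\mu\in\Omega}|\psi(-\mu)|\le\e^{-c_1\delta q}\max_{|\xi(z)|=s}|\phi(z)| .
\end{equation}

We now build the preconditioner. Let $\bm e$ be the vector of ones. For $\bm f\in\R^q$, let $f$ be the polynomial of degree less than $q$ with the values $\bm f$ at the Radau nodes, and put
\[
\phi_{\bm f}(z)=\sum_{k=0}^{q-1}f^{(k)}(0)\,z^{-k}.
\]
By the collocation conditions, $A_q^k\bm e$ is the vector of nodal values of $t^k/k!$ for $k<q$. Hence $\phi_{\bm f}(D)\bm e=\bm f$. Let $\psi_{\bm f}$ be the function assigned to $\phi_{\bm f}$ by Lemma~\ref{le:interp}. The eigenvalues of $D$ are simple, so $\psi_{\bm f}(D)\bm e=\bm f$ as well. Define real matrices $F$, $B$ and $E$ by
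\begin{gather*}
\psi_{\bm f}(z)=\psi_{\bm f}(\infty)+\sum_{k=1}^N\frac{(F\bm f)_k}{\gamma_k-z},\\
B=\operatorname{diag}(\gamma_1,\dots,\gamma_N),\qquad
E=\big[(\gamma_1-D)^{-1}\bm e,\dots,(\gamma_N-D)^{-1}\bm e\big].
\end{gather*}
The identity $(\gamma_k+\mu)^{-1}(D+\mu)(\gamma_k-D)^{-1}=(\gamma_k-D)^{-1}-(\gamma_k+\mu)^{-1}$ gives
\begin{equation}\label{eq:rankone}
X(\mu)\bm f=\psi_{\bm f}(D)\bm e-\psi_{\bm f}(-\mu)\bm e=\bm f-\psi_{\bm f}(-\mu)\bm e .
\end{equation}
So the eigenvalues of $X(\mu)$ are $1$, repeated $q-1$ times, and $1-\psi_{\bm e}(-\mu)$. Since $\phi_{\bm e}=1$, estimate \eqref{eq:psi} yields $r(\cH)\le\e^{-c_1\delta q}$. This proves (b).

For (c), note that $|\kappa_t(d_j)|\le1/\cos\theta_q$ when $\beta=1$. Lemma~\ref{le:D} then gives $\limsup\cos\theta_q\le\frac12$, so $\theta_q\ge1$ for large $q$. In both classes Theorem~\ref{th:lower} gives $\rho(q,N)\ge\tan^N(1/4)\ge4^{-N}$.
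\end{proof}

The symbols \eqref{eq:rankone} need not be normal, so a small radius does not by itself imply fast convergence. We now show that in class (S) the threshold also holds for iteration counts. We use the tolerance $\e^{-q}$, because the discretization error of a method of order $2q-1$ calls for a tolerance that is exponentially small in $q$. Let $k(\cH)$ be the least $k$, possibly infinite, such that $g_k\le\e^{-q}$ for all problems in class (S).

\begin{theorem}\label{th:iter}
Consider class (S) in exact arithmetic, with $\alpha>0$ fixed and $N=\lfloor\alpha q\rfloor$.
\begin{itemize}
\item[(a)] If $\alpha<\alpha_S$, then, uniformly over all real preconditioners with $N$ solves,
\[
k(\cH)\ge(1-o(1))\,q\Big/\log\frac{\alpha_S+\alpha}{\alpha_S-\alpha}.
\]
\item[(b)] If $\alpha>\alpha_S$, there are $c,C>0$ such that, for all large $q$, the preconditioners constructed in the proof of Theorem~\ref{th:main} satisfy
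\[
g_k\le\|(I-\cA\cH)^k\|\le\e^{(C-ck)q}
\]
for all $k\ge1$ and all problems in the class. In particular, $k(\cH)$ remains bounded as $q\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Filling sequences exist by Remark~\ref{rem:model}. If $k(\cH)$ is finite, Theorem~\ref{th:gmres} therefore gives $\varrho^{k(\cH)}\le\e^{-q}$. Part (a) follows from Lemma~\ref{le:S}.

For (b), put $c=c_1\delta$. By \eqref{eq:rankone},
\[
(I-X(\mu))^k\bm f=\psi_{\bm e}(-\mu)^{k-1}\psi_{\bm f}(-\mu)\,\bm e .
\]
By \eqref{eq:psi}, the norm of this vector is at most $\sqrt q\,\e^{-ckq}\max_{|\xi(z)|=s}|\phi_{\bm f}(z)|$. It remains to bound $\phi_{\bm f}$.

The Radau quadrature is exact for $f^2$, and its weights are positive with sum $1$. Together with the Legendre expansion of $f$, this gives $\max_{[0,1]}|f|\le q\|f\|_{L^2(0,1)}\le q\|\bm f\|_2$. V.~A.~Markov's inequality gives $|f^{(l)}(0)|\le\frac{(2q^2)^l}{l!}\max_{[0,1]}|f|$. Hence
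\[
|\phi_{\bm f}(z)|\le q\,\e^{2q^2/|z|}\|\bm f\|_2 .
\]
On $|\xi(z)|=s$ we have $|z|\ge\gamma(\varepsilon\delta/2)^2$, which is a fixed positive multiple of $q$. Thus $\|(I-X(\mu))^k\|_2\le\e^{(C-ck)q}$ for all $\mu\ge0$, with $C$ independent of $q$ and $k$. The direct sum decomposition of $\cA\cH$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the preconditioners of Definition~\ref{def:prec}, the worst-case localization disk can shrink to a point as $q\to\infty$ when the number of solves per stage exceeds $\alpha_*$, and it cannot when that number is below $\alpha_*$. The threshold is $\alpha_S\approx1.092$ for symmetric problems and $2$ for dissipative ones. The budget of one solve per stage used in \cite{DSN} is thus just too small in the symmetric case. The following questions are not settled here.
\begin{itemize}
\item For $q\ge3$ we have only bounds on $\rho(q,q)$. In class (S), its limit points lie between $(\alpha_S-1)/(\alpha_S+1)\approx0.044$ and $3-2\sqrt2\approx0.172$. The behaviour at $\alpha=\alpha_*$ is also open.
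\item We assume exact arithmetic and exact inner solves. The matrices $E$ and $F$ in our construction may have very large entries, and we make no claim about rounding errors or inexact multigrid solves.
\item The lower bounds concern one fixed preconditioner for the whole stage system. Flexible or nested iterations, and shifts adapted to a particular pair $M,K$, are not covered.
\item For convection--diffusion problems the eigenvalues of $Z$ lie in a sector. It would be useful to know the threshold explicitly as a function of the angle of that sector.
\end{itemize}

\end{document}
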